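# Estimating residual variance in nonparametric regression when the distance is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

Difference-based estimators of the error variance compare responses at nearby covariate values, so they need a distance. We study how their accuracy depends on the computation spent in searching for it. The design is random, the errors are sub-Gaussian, and the mean function is Hölder of order at most one in the distance induced by an unknown smooth map from $[0,1]^d$ to $\mathbb R^k$, $k<d$. For each $\tau\in[0,1]$ we construct an estimator with running time $\exp\{O(n^\tau\log n)\}$ and root mean squared error $O(n^{-1/2}+n^{-\theta(\tau)}\log n)$ under every design distribution, where $\theta(\tau)$ is explicit. When $\theta(\tau)>1/2$, it is asymptotically as accurate as the mean of the squared errors. We prove that no sum of statistics, each using the design and at most $n^\tau$ responses, has a better exponent, even for uniform design and normal errors. The case $\tau=1$ gives the minimax exponent. The other cases give low-degree evidence, though not a proof, that the running times are necessary, and point to a statistical–computational gap in fixed dimension.

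*Some key words:* Bandwidth; Composite function; Difference-based estimator; Linear programming; Low-degree lower bound; Residual variance.

## 1. Introduction

Suppose that we observe

$$y_i=g(x_i)+\epsilon_i,\qquad 1\le i\le n,\tag{1}$$

where the $x_i$ are drawn independently from an unknown distribution on a domain $\mathcal T$. The errors are independent of the design and are independent and identically distributed, with mean zero and variance $\sigma^2$. We assume that $E\exp(\epsilon^2/K^2)\le2$ for a known $K\ge2$. If $g$ were known, we could use $\tilde\sigma^2=n^{-1}\sum\epsilon_i^2$. We call an estimator efficient if its mean squared error matches this benchmark,

$$MSE(\hat\sigma^2)=n^{-1}var(\epsilon^2)+o(n^{-1}).\tag{2}$$

Difference-based estimators remove $g$ by subtracting neighbouring responses (Rice 1984). Tong and Wang (2005) regressed squared differences on squared distances and obtained (2) for equally spaced univariate designs; see also Tong, Ma and Wang (2013). Their estimator is defined on any subset of a normed space. In their application, however, calcium concentration and location have no common scale, and they left open the joint choice of distance and bandwidth.

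The theory for a given Euclidean distance is well developed. For a mean that is Hölder of order $\alpha$ on $[0,1]^d$, the minimax root mean squared error on a grid is of order $n^{-1/2}+n^{-2\alpha/d}$ (Wang, Brown, Cai and Levine 2008, Cai, Levine and Wang 2009). For random design and $\alpha\le1$, it is of order $n^{-1/2}+n^{-4\alpha/(4\alpha+d)}$ (Robins, Li, Tchetgen and van der Vaart 2008, Shen, Gao, Witten and Han 2020, Aronow and Lopatto 2026). Higher smoothness is treated by Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins and Wang (2026). All these rates deteriorate with $d$.

A distance that ignores the directions in which $g$ does not vary would do better. We suppose that such a distance is induced by an unknown smooth map into $\mathbb R^k$. Then $g$ is a composite function, of the kind whose estimation was studied by Juditsky, Lepski and Tsybakov (2009) and Schmidt-Hieber (2020). One may choose the distance by minimizing a difference-based estimator, as Eirola et al. (2008) did for variable selection. Exhaustive search over smooth maps, however, takes time exponential in a power of $n$.

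In this paper we obtain a whole curve of rates, from polynomial-time search to unrestricted search. The upper bound comes from a linear program that combines distances chosen on small groups of blocks. The lower bound has the same exponent at every point of the curve. It uses the low-degree framework (Hopkins 2018, Kunisky, Wein and Bandeira 2019), with degree counted by observations as in Brennan et al. (2021). The closest analogue that we know is the trade-off for sparse principal components of Ding, Kunisky, Wein and Bandeira (2024). That result, like the hardness result of Song, Zadik and Bruna (2021) for periodic index models, needs a growing dimension. Here $d$ and $k$ are fixed.

Section 2 gives the estimator and both bounds, and Section 3 compares the rates with those of other estimators. Section 4 treats general domains, Section 5 returns to the scale parameter of Tong and Wang, and Section 6 discusses limitations. Proofs are in the Appendices.

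## 2. Main results

Fix integers $1\le k<d$ and numbers $0<\alpha\le1$, $\beta>1$ and $L>0$. Write $|\cdot|$ for the maximum norm. Let $\mathcal G$ consist of the functions on $[0,1]^d$ such that

$$|g(x)-g(x')|\le L|h(x)-h(x')|^\alpha\quad\text{for all }x,x',\tag{3}$$

for some $h:[0,1]^d\to\mathbb R^k$ whose coordinates have $C^\beta$ norm at most $L$. For integer $\beta$, $C^\beta$ means that the derivatives of order $\beta-1$ are Lipschitz. The letter $C$ denotes constants that do not depend on $n$, on $g$, or on the design and error distributions.

### 2·1. *Motivation*

The following calculation is heuristic and ignores logarithms. Divide the domain into $N$ cells, on each of which $h$ varies by at most $r$, and pool the within-cell variances. The result differs from $\tilde\sigma^2$ by about $r^{2\alpha}+N^{1/2}/n$. Choosing the partition from $e^H$ candidates raises the second term to $\{(HN)^{1/2}+H\}/n$.

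On a block of side $\ell=r^{1/\beta}$, the map $h$ is a polynomial up to an error of order $r$. Such local models for composite functions were used by Juditsky et al. (2009). Searching each block separately takes polynomial time and gives $H\approx\ell^{-d}$ and $N\approx\ell^{-d}(\ell/r)^k$.

Blocks along one level set of $h$ could share their cells. Treating $m$ such blocks together divides $N$ by $m$ and leaves $H$ unchanged. There are only $n^{O(m)}$ candidate groups, but assembling them into a partition is a combinatorial problem. We show that its linear relaxation obeys the same error bound.

### 2·2. *Methodology*

We define the estimator on an arbitrary measurable domain $\mathcal T$, divided into finitely many blocks. A *clustering* $c$ consists of a nonempty set $S(c)$ of blocks and a finite measurable partition of their union into cells. A *library* $\mathcal L$ is a finite nonrandom set of clusterings based on the same blocks.

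Let $n_c$ be the number of observations covered by $c$, let $D_c$ be the number of occupied cells, and put $\nu_c=n_c-D_c$. The within-cell sum of squares is a weighted sum of squared differences,

$$R_c=\sum_{E}\frac1{n_E}\sum_{i<j:\ x_i,x_j\in E}(y_i-y_j)^2,$$

where $E$ runs over the occupied cells and $n_E$ is the number of observations in $E$.

For a triple $\lambda=(\mathcal L,G,N)$, with $G$ and $N$ positive integers, put $\nu_0=n-N$ if $N\le n/2$ and $\nu_0=n^2/(24N)$ otherwise. Let $U_\lambda$ be the minimum of $\sum w_cR_c/\sum w_c\nu_c$ over weights $w_c\ge0$ satisfying

$$\sum_{c:\,B\in S(c)}w_c=1\ \text{ for every block }B,\qquad\sum_cw_c\le G,\qquad\sum_cw_c\nu_c\ge\nu_0.\tag{4}$$

Set $U_\lambda=\infty$ if (4) is infeasible. Dividing the weights by $\sum w_c\nu_c$ turns this into a linear program (Charnes and Cooper 1962). Define

$$H=\log(\#\mathcal L)+5\log n,\qquad\Delta_\lambda=\frac{(GHN)^{1/2}+GH}{n}.$$

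Given at most $n$ triples, we discard those with $\Delta_\lambda>1$ and set

$$\hat\sigma^2=\min\Big\{K^2,\ \min_\lambda(U_\lambda+A\Delta_\lambda)\Big\},\tag{5}$$

where $A$ is a sufficiently large constant depending only on $K$. This penalized selection follows the approach of Laurent and Massart (2000) to quadratic functionals.

We say that $\lambda$ *fits $g$ within $b$* if there are at most $G$ members of $\mathcal L$ whose block sets partition the blocks, which have at most $N$ nonempty cells in all, and on each of whose cells $g$ varies by at most $b$.

**Theorem 1.** *In model (1) with $n\ge2$, for any domain and design distribution:*

(a) *for every $g$, $\hat\sigma^2\ge\min(K^2,\tilde\sigma^2)$ with probability at least $1-8n^{-4}$;*

(b) *if one of the given triples $\lambda$ fits $g$ within $b$, then $E(\hat\sigma^2-\tilde\sigma^2)^2\le C(b^2+\Delta_\lambda)^2$, where $C$ depends only on $K$.*

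Now let $\mathcal T=[0,1]^d$, and fix $\tau\in[0,1]$ and an upper bound $\bar\beta$ for $\beta$. The library with parameters $(k,\ell,r,m)$ has the cubes of side $\ell$ as blocks. To form a clustering, choose at most $m$ blocks. On each, choose a polynomial map into $\mathbb R^k$ of degree less than $\bar\beta$, whose coefficients about the lowest corner lie in $r\mathbb Z\cap[-\log n,\log n]$. The cells are the inverse images, under the resulting piecewise polynomial, of the cubes of the grid $r\mathbb Z^k$.

We use all $k<d$ and all integer powers of two with

$$n^{-1/d}\le\ell\le1,\qquad n^{-2}\le r\le1,\qquad1\le m\le n^\tau,\qquad1\le G,N\le n^2.$$

For each $r$ we also use the Euclidean library, which has one block and one member, the partition of $\mathcal T$ into cubes of side $r$. There are $O(\log^5n)$ triples. Denote the resulting estimator (5) by $\hat\sigma^2(\tau)$. It does not depend on $\alpha$, $\beta$, $k$ or $L$.

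Each linear program has at most $\exp(Cn^\tau\log n)$ variables and $O(n)$ constraints besides nonnegativity. The running time is therefore $\exp\{O(n^\tau\log n)\}$, up to a polynomial factor in the number of digits of the data. It is polynomial when $\tau=0$.

### 2·3. *Asymptotic results*

Define

$$\kappa_1=k+\frac{2d-k}{\beta},\qquad\kappa_2=\frac d\beta+\max\Big(k,\frac d\beta\Big),\qquad\theta_E=\frac{4\alpha}{4\alpha+d},$$

and

$$\theta(\tau)=\max\left[\theta_E,\ \min\left\{\frac{2\alpha(2+\tau)}{4\alpha+\kappa_1},\ \frac{4\alpha}{4\alpha+\kappa_2}\right\}\right].\tag{6}$$

Since $\kappa_2<\kappa_1\le3\kappa_2/2$, the endpoints are

$$\theta(0)=\frac{4\alpha}{4\alpha+\min(d,\kappa_1)},\qquad\theta(1)=\frac{4\alpha}{4\alpha+\min(d,\kappa_2)}.$$

**Theorem 2.** *Let $0\le\tau\le1$ and $\beta\le\bar\beta$. For large $n$, uniformly over $g\in\mathcal G$ and over the design and error distributions in (1),*

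$$E\{\hat\sigma^2(\tau)-\tilde\sigma^2\}^2\le Cn^{-2\theta(\tau)}\log^2n.\tag{7}$$

*Hence $MSE\{\hat\sigma^2(\tau)\}\le C(n^{-1}+n^{-2\theta(\tau)}\log^2n)$, and (2) holds if $\theta(\tau)>1/2$.*

We say that a statistic has *order at most $m$* if it can be written as

$$T=\sum_{S\subset\{1,\ldots,n\}:\ \#S\le m}T_S\{x_1,\ldots,x_n;\ (y_i)_{i\in S}\},$$

with arbitrary measurable functions $T_S$. This includes $U$-statistics of order $m$, and polynomials of degree $m$ in the responses with design-dependent coefficients. Every statistic has order at most $n$.

Let $P_0$ be the law of the data under uniform design, $g=0$ and $N(0,1)$ errors.

**Theorem 3.** *Let $0<\tau\le1$ and $\eta>0$. For large $n$ there are a number $\delta\ge n^{-\theta(\tau)-\eta}$ and a prior on $\mathcal G$ with the following properties. Let $P_1$ be the law of the data under this prior, uniform design and $N(0,1-\delta)$ errors.*

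(a) *Uniformly over statistics $T$ of order at most $n^\tau$ with $E_0T^2<\infty$,*

$$(E_1T-E_0T)^2\le o(1)\,var_0(T).\tag{8}$$

(b) *Every estimator of order at most $n^\tau$ has maximum root mean squared error at least $\delta/3$, over $g\in\mathcal G$ and normal errors with $\sigma^2\le1$, under uniform design.*

(c) *For statistics of order at most two, the same statements hold with $\theta_E$ in place of $\theta(\tau)$.*

No estimator improves on the rate $n^{-1/2}$ even when $g=0$. Taking $\tau=1$ therefore gives the following result.

**Corollary 1.** *The minimax root mean squared error over $\mathcal G$ in model (1) is $n^{-\min\{1/2,\theta(1)\}+o(1)}$. This remains true if the design is known to be uniform and the errors normal.*

### 2·4. *The choice of $\tau$*

The inequality $\theta(0)<\theta(1)$ holds exactly when $\kappa_2<d$, that is, when

$$\beta>2\quad\text{and}\quad k<d(1-1/\beta).\tag{9}$$

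If (9) fails, Euclidean differencing already has the minimax exponent, and no search for a distance can improve it.

Suppose that $d>4\alpha$. If $\kappa_1<4\alpha$, then $\hat\sigma^2(0)$ is efficient in polynomial time. If $\kappa_2>4\alpha$, no estimator is uniformly root-$n$ consistent. If $\kappa_2<4\alpha<\kappa_1$, the critical value is

$$\tau^*=\kappa_1/(4\alpha)-1.$$

For $\tau>\tau^*$, $\hat\sigma^2(\tau)$ is efficient. For $\tau<\tau^*$, no estimator of order at most $n^\tau$ has maximum $MSE$ of order $n^{-1}$.

The low-degree heuristic reads (8) as saying that $P_0$ and $P_1$ cannot be distinguished in time substantially below $\exp(n^\tau)$. On that reading, (6) is the exact trade-off between time and accuracy. The heuristic is unproved here, and some general formulations of it are false (Holmgren and Wein 2021). None of our theorems assumes it. Nor do we claim that $\hat\sigma^2(\tau)$ itself has low order.

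## 3. Comparisons with other estimators

Any quadratic form $\mathbf y^T\mathbf D\mathbf y$, with $\mathbf D$ determined by the design, has order at most two. This covers the estimator of Tong and Wang (2005) whenever its distance and bandwidth are chosen without the responses. By Theorem 3(c), such estimators cannot improve on the Euclidean exponent $\theta_E$, however small $k$ is and however smooth $h$ is. Table 1 gives some examples.

Table 1: Exponents of the root mean squared error for $\alpha=1$.

| $d$ | $k$ | $\beta$ | Limit for quadratic forms | $\hat\sigma^2(0)$ | Minimax |
|---|---|---|---|---|---|
| 6 | 1 | 2 | 2/5 | 2/5 | 2/5 |
| 6 | 3 | 5/2 | 2/5 | 2/5 | 20/47 |
| 12 | 1 | 4 | 1/4 | 16/43 | 2/5 |
| 10 | 2 | 6 | 2/7 | 4/9 | 1/2 |
| 10 | 1 | 10 | 2/7 | 1/2 | 1/2 |

The column for $\hat\sigma^2(0)$ gives the exponent guaranteed by Theorem 2. By Theorem 3 and the continuity of $\theta$, no estimator of order $n^{o(1)}$ exceeds it. In the fourth row, $\tau^*=1/4$.

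A residual-based estimator computed on a held-out sample has bias equal to the prediction risk of the fit. For composite functions, the minimax prediction risk is $n^{-4\alpha/(4\alpha+\kappa)}$ up to logarithms, with $\kappa=2\max(k,d/\beta)$ (Schmidt-Hieber 2020). Here $\kappa\ge\kappa_2$, with equality only when $k\le d/\beta$. When $\beta>(2d-k)/k$ we also have $\kappa>\kappa_1$. In that case the remainder of the polynomial-time estimator is of smaller order than the worst-case bias from the best possible fit.

## 4. Extension to the general domain

Let $\rho_1,\ldots,\rho_F$ be candidate distances on an arbitrary domain. For each $l$ and each power of two $N\le n^2$, suppose that we have a measurable partition into at most $N$ cells of $\rho_l$-diameter at most $r_l(N)$. For each $N$, let the library consist of these $F$ partitions, with one block and $G=1$. Theorem 1(b) gives the following bound.

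**Corollary 2.** *In model (1), if $|g(x)-g(x')|\le L\rho_l(x,x')^\alpha$ for some $l$, then*

$$\{E(\hat\sigma^2-\tilde\sigma^2)^2\}^{1/2}\le C\min_N\left[L^2r_l(N)^{2\alpha}+\frac{\{N\log(nF)\}^{1/2}+\log(nF)}n\right],$$

*where $C$ depends only on $K$.*

The estimator uses none of $l$, $L$ and $\alpha$. The design distribution may have atoms, clusters and gaps.

## 5. An application

For the lake acidity data, Tong and Wang (2005) suggested a squared distance of the form

$$\rho_\gamma(x,x')^2=\gamma(t_1-t_1')^2+(t_2-t_2')^2+(t_3-t_3')^2,$$

where $t_1$ is log calcium concentration and $(t_2,t_3)$ is location. We consider the choice of $\gamma$ in model (1), with the domain rescaled to $[0,1]^3$; we do not reanalyse the data.

For each power of two $N\le n^2$, take one block, $G=1$, and the library of all partitions into at most $N$ congruent dyadic boxes. For any $\gamma>0$ and $r\le1$, boxes of $\rho_\gamma$-diameter at most $r$ can be obtained with $N\le Cr^{-2}\max(1,\gamma^{1/2}/r)$. If $g$ is $1$-Lipschitz for $\rho_\gamma$, Theorem 1 bounds the root mean square of $\hat\sigma^2-\tilde\sigma^2$ by

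$$C\inf_{0<r\le1}\left[r^2+\frac{\{\max(1,\gamma^{1/2}/r)\log n\}^{1/2}}{nr}+\frac{\log n}n\right],$$

with $C$ independent of $\gamma$. Thus (5) selects scale and bandwidth together in polynomial time. It is efficient whenever $\gamma=o(n^{1/2}/\log^2n)$.

## 6. Conclusion

For the class (3), one function $\theta(\tau)$ describes both what our linear programs achieve in time $\exp\{O(n^\tau\log n)\}$ and what statistics of order $n^\tau$ cannot improve. It shows when learning a distance helps, and it locates the thresholds for efficiency.

The bounds match in their exponents; we have not determined logarithmic factors or settled the boundary cases for efficiency. The degree of the polynomial running time grows quickly with $d$ and $\bar\beta$, so a practical method would need a better search within blocks. It remains open to treat $\alpha>1$, and to replace the low-degree bound by a reduction from a standard hard problem.

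## Appendix 1

### *Proof of Theorem 1*

We use the Hanson–Wright inequality (Rudelson and Vershynin 2013). If $\boldsymbol\xi$ has independent centred coordinates with $E\exp(\xi_i^2/K^2)\le2$, then for every real matrix $\mathbf A$ and $t>0$,

$$|\boldsymbol\xi^T\mathbf A\boldsymbol\xi-E\boldsymbol\xi^T\mathbf A\boldsymbol\xi|\le CK^2(t^{1/2}\|\mathbf A\|_F+t\|\mathbf A\|_{op})\tag{10}$$

with probability at least $1-2e^{-t}$.

(a) Condition on the design and fix a triple with $\Delta=\Delta_\lambda\le1$, so that $H\le n$. Let $\boldsymbol\epsilon_c$ and $\mathbf g_c$ be the errors and means of the observations covered by $c$. Let $\mathbf P_c$ be the projection that averages within cells, and put $\mathbf Q_c=\mathbf I-\mathbf P_c$. Their ranks are $D_c$ and $\nu_c$. By (10) and a union bound, with probability at least $1-8n^{-5}$, for all $c\in\mathcal L$,

$$|\boldsymbol\epsilon_c^T\mathbf Q_c\boldsymbol\epsilon_c-\sigma^2\nu_c|\le C\{(H\nu_c)^{1/2}+H\},\qquad|\boldsymbol\epsilon_c^T\mathbf P_c\boldsymbol\epsilon_c-\sigma^2D_c|\le C\{(HD_c)^{1/2}+H\},$$

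$$(\boldsymbol\epsilon_c^T\mathbf Q_c\mathbf g_c)^2\le CH\|\mathbf Q_c\mathbf g_c\|^2,\qquad|\tilde\sigma^2-\sigma^2|\le C(H/n)^{1/2}.$$

Since $R_c=\|\mathbf Q_c(\mathbf g_c+\boldsymbol\epsilon_c)\|^2$, the third inequality gives

$$-CH\le R_c-\boldsymbol\epsilon_c^T\mathbf Q_c\boldsymbol\epsilon_c\le2\|\mathbf Q_c\mathbf g_c\|^2+CH.\tag{11}$$

Let $w$ satisfy (4), and put $\nu=\sum w_c\nu_c$. The first constraint gives $\sum w_cn_c=n$ and $\sum w_c\|\boldsymbol\epsilon_c\|^2=n\tilde\sigma^2$.

If $N\le n/2$, then $\sum w_cD_c=n-\nu\le N$ and $\nu\ge n/2$. The Cauchy–Schwarz inequality gives $\sum w_c(HD_c)^{1/2}\le(GHN)^{1/2}$. Since also $N(H/n)^{1/2}\le(HN)^{1/2}$,

$$\sum w_c\boldsymbol\epsilon_c^T\mathbf Q_c\boldsymbol\epsilon_c=\nu\tilde\sigma^2+(n-\nu)(\tilde\sigma^2-\sigma^2)+O(n\Delta)=\nu\{\tilde\sigma^2+O(\Delta)\}.$$

If $N>n/2$, then $GH/\nu\le24\Delta^2$ and $(H/n)^{1/2}\le2\Delta$. Hence

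$$\sum w_c\boldsymbol\epsilon_c^T\mathbf Q_c\boldsymbol\epsilon_c=\nu\sigma^2+O\{(GH\nu)^{1/2}+GH\}=\nu\{\tilde\sigma^2+O(\Delta)\}.$$

In both cases $GH/\nu\le C\Delta$. By (11), every feasible $w$ satisfies

$$-C_1\Delta\le\frac{\sum w_cR_c}{\nu}-\tilde\sigma^2\le C_1\Delta+\frac2\nu\sum w_c\|\mathbf Q_c\mathbf g_c\|^2,\tag{12}$$

where $C_1$ depends only on $K$. Take $A\ge C_1$. A union bound over the triples proves (a).

(b) We may assume that $\Delta\le1$, since the expectation is bounded by a constant. Give weight one to the clusterings that fit $g$, and weight zero to the others. At most $2\nu$ observations share a cell with another, so the last term of (12) is at most $4b^2$.

These weights are always feasible if $N\le n/2$. Suppose that $N>n/2$. The expected number of occupied cells is a symmetric concave function of the cell probabilities, so it is largest for $N$ equally likely cells. Therefore

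$$E\nu\ge\sum_{i=0}^{n-1}\{1-(1-1/N)^i\}\ge\sum_{i=0}^{n-1}\frac i{N+i}\ge\frac{n^2}{12N}=2\nu_0.$$

Deleting an observation reduces $\nu$ by one if that observation shares its cell, and otherwise leaves $\nu$ unchanged. The Efron–Stein inequality gives $var(\nu)\le2E\nu$. Thus $pr(\nu<\nu_0)\le8/E\nu\le96\Delta^2$.

The event $\nu<\nu_0$ is independent of the errors, and $|\hat\sigma^2-\tilde\sigma^2|\le K^2+\tilde\sigma^2$. This event therefore contributes at most $C\Delta^2$ to the expectation. The event on which (12) fails for some triple contributes at most $Cn^{-2}$, by the Cauchy–Schwarz inequality. Outside these events,

$$|\hat\sigma^2-\tilde\sigma^2|\le C(b^2+\Delta)+(\tilde\sigma^2-K^2)_+.$$

Finally, $\sigma^2\le K^2\log2$, so $E(\tilde\sigma^2-K^2)_+^2\le CE(\tilde\sigma^2-\sigma^2)^4\le Cn^{-2}$. Since $\Delta\ge1/n$, (b) follows. ∎

## Appendix 2

### *Proof of Theorem 2*

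The Euclidean library, with $G=1$ and $N=r^{-d}$, fits $g$ within $Cr^\alpha$. Taking $r^{2\alpha}\asymp n^{-\theta_E}$ in Theorem 1 gives (7) with exponent $\theta_E$.

It remains to obtain the exponent $\theta'$ given by the inner minimum in (6). Choose powers of two with

$$r^{2\alpha}\asymp n^{-\theta'},\qquad\ell^\beta\asymp r,\qquad m\asymp\min(n^\tau,\ell^{-(d-k)}),\quad m\le n^\tau.$$

These lie in the permitted ranges for large $n$. On each block, round the coefficients of the Taylor polynomial of $h$ to $r\mathbb Z$. The resulting piecewise polynomial $\tilde h$ is uniformly within $Cr$ of $h$.

Classify the blocks by the cube of the grid $\ell\mathbb Z^k$ that contains the value of $h$ at their lowest corner. There are at most $C\ell^{-k}$ classes. Split each class into groups of $m$ blocks and at most one smaller group. The number of groups is at most $\ell^{-d}/m+C\ell^{-k}\le C\ell^{-d}/m$.

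Each group, with $\tilde h$, defines a member of the library. On a group, the range of $\tilde h$ has diameter at most $C\ell$, so there are at most $C(\ell/r)^k$ nonempty cells. By (3), $g$ varies by at most $Cr^\alpha$ on each cell. Hence a triple with

$$G\asymp\ell^{-d}/m,\qquad N\asymp G(\ell/r)^k,\qquad H\le Cm\log n$$

fits $g$ within $Cr^\alpha$. For this triple,

$$\Delta_\lambda\le\frac{C\log n}n\big\{(r^{-\kappa_1}/m)^{1/2}+r^{-d/\beta}\big\}\le\frac{C\log n}n\max(n^{-\tau}r^{-\kappa_1},r^{-\kappa_2})^{1/2}\le Cn^{-\theta'}\log n.$$

The second step uses $r^{-\kappa_1}\ell^{d-k}\asymp r^{-k-d/\beta}$. In particular $\Delta_\lambda\le1$ and $G,N\le n^2$ for large $n$. Theorem 1 gives (7). The other assertions follow from $E(\tilde\sigma^2-\sigma^2)^2=n^{-1}var(\epsilon^2)$. ∎

## Appendix 3

### *Proof of Theorem 3*

The prior combines three features. Its one-point moments match those of a normal law, as in Wang et al. (2008). It oscillates with a smooth unknown phase, like the chirps of Candès, Charlton and Helgason (2008). The phase has independent randomness at every scale, which permits a moment argument in the spirit of local nondeterminism (Berman 1973).

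### 1. *Construction of the prior*

Let $He_j$ be the Hermite polynomials for the $N(0,1)$ law, and put $q=\lceil d/(4\alpha)\rceil$.

**Lemma 1.** *There is a $C^\infty$ function $\Phi$ of period one with $\int_0^1He_j\{\Phi(t)\}dt=0$ for $1\le j\le q$.*

*Proof.* Consider the vectors of these $q$ integrals, as $\Phi$ ranges over smooth periodic functions that vanish near the integers. They form a convex set, because two functions can be rescaled and placed side by side. Its closure contains $(He_1(u),\ldots,He_q(u))$ for every real $u$. If the set omitted the origin, a separating hyperplane would give a nonzero combination of $He_1,\ldots,He_q$ that is nonnegative on $\mathbb R$. This is impossible, since such a combination has mean zero under $N(0,1)$. ∎

Fix $\zeta>0$; constants may now depend on $\zeta$. For a large integer $J$, put

$$\ell=2^{-J},\qquad r=\ell^\beta,\qquad M=r^{-\zeta}.$$

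In dimension $d$ or $k$, let $\chi$ be a $C^\infty$ function that equals one on the closed unit cube and is supported where all coordinates lie in $(-1,2)$. Let $\mathcal D_j$ be the dyadic subcubes of $[0,1]^d$ of side $2^{-j}$. For $Q\in\mathcal D_j$ with lowest corner $x_Q$, put $z_Q(x)=2^j(x-x_Q)$, and let $Q^*$ be the open concentric cube with three times the side. Define

$$h(x)=c_0\pi(x)+\frac{c_0^2}J\sum_{j=0}^J2^{-j\beta}\sum_{Q\in\mathcal D_j}\chi\{z_Q(x)\}\{\xi_Q+B_Qz_Q(x)\}.$$

Here $\pi(x)$ is the projection on the first $k$ coordinates. All entries of $\xi_Q\in\mathbb R^k$ and $B_Q\in\mathbb R^{k\times d}$ are independent, with a fixed $C^\infty$ density supported in $[-1,1]$.

The supports at each level have bounded overlap, so each term of the sum over $j$ has $C^\beta$ norm at most $C$. For a small constant $c_0$, the coordinates of $h$ therefore have norm at most $L$, and $h-c_0\pi$ has Lipschitz constant at most $c_0/2$. Thus $|h(x)-h(x')|\ge c_0|x-x'|/2$ when $x$ and $x'$ differ only in their first $k$ coordinates. By Fubini's theorem, for any cubes $E\subset\mathbb R^d$ and $E'\subset\mathbb R^k$ of sides $s$ and $s'$, every realization satisfies

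$$\mathrm{vol}\{x\in E\cap[0,1]^d:h(x)\in E'\}\le Cs^{d-k}(s')^k.\tag{13}$$

Independently of $h$, let $V(t)=\sum_{a\in\mathbb Z^k}V_a\chi(t-a)$, with the $V_a$ independent and uniform on $[0,1]$. Every derivative of $V$ has a nonrandom bound, and $V(t)$ is uniform modulo one for each $t$. The prior is the law of

$$g=\delta^{1/2}u,\qquad u(x)=\Phi\big[Mh_1(x)/r+V\{h(x)/r\}\big],\qquad\delta=c_1(r/M)^{2\alpha}.$$

Since $|u(x)-u(x')|\le C\min\{1,M|h(x)-h(x')|/r\}$, we have $g\in\mathcal G$ for a small constant $c_1\le1$.

### 2. *A moment bound*

Write $e(t)=\exp(2\pi it)$, and let $\|\cdot\|_m$ be the $L^m$ norm of a random variable. Fix an integer $p\ne0$ and a measurable real function $v$ with $|v|\le1$. All bounds below are uniform in $p$ and $v$. We shall bound the moments of

$$W=\int_{[0,1]^d}f(x)\,dx,\qquad f(x)=e\big[pMh_1(x)/r+pV\{h(x)/r\}\big]v(x).$$

**Lemma 2.** *Let $Z\in\mathbb R^{d+1}$ consist of the first entry of $\xi_Q$ and the first row of $B_Q$, for a dyadic cube $Q$. Let $\varphi$ be an affine function of $Z$, and let $w$ satisfy $|w|\le1$ and $\mu=|\partial_w\varphi|\ge c_0^2/J$. If $F$ is smooth and $|\partial_w^lF|\le C_l(|p|\mu)^l$ for all $l\ge0$, then*

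$$\big|E[e\{pM\varphi(Z)\}F(Z)]\big|\le Cr^{2d}.$$

*Proof.* The density of $Z$ is smooth and compactly supported. Integrating by parts $l$ times in direction $w$ gives the bound

$$C_l'\{(|p|\mu+1)/(|p|M\mu)\}^l\le C_l''(J/M)^l.$$

Take $l>2d/\zeta$. ∎

Let $\omega\ge0$ be smooth and supported in $(-1,1)^k$, with $\sum_{a\in\mathbb Z^k}\omega(t-a)=1$. For $Q\in\mathcal D_J$, define

$$I_Q=\int_Qf(x)\,dx,\qquad I_{Qa}=\int_Q\omega\{h(x)/r-a\}f(x)\,dx.$$

We consider either $X_Q=|I_Q|^2$, or $X_Q=\sum_{a\in\mathcal A}|I_{Qa}|^2$ for a fixed $\mathcal A\subset\mathbb Z^k$. In both cases,

$$X_Q=\int_Q\int_Qf(x)\overline{f(x')}\,\Omega\{h(x)/r,h(x')/r\}\,dx\,dx',\tag{14}$$

where $\Omega=1$ or $\Omega(t,t')=\sum_{a\in\mathcal A}\omega(t-a)\omega(t'-a)$, respectively. Note that $0\le\Omega\le1$, and that its derivatives are bounded uniformly in $\mathcal A$.

Put $r_j=r2^{j(\beta-1)}$, so that $r_0=r$ and $r_J=\ell$. Let $\Gamma_j$ be a nonrandom upper bound, valid for all $x_0$ and all realizations, for

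$$\iint1\{|x-x_0|\le5\cdot2^{-j},\ |x-x'|\le r_j\}\,\Omega\{h(x)/r,h(x')/r\}\,dx\,dx'.$$

**Lemma 3.** *Let $X=\sum_{Q\in\mathcal D_J}X_Q$. Then $EX\le\Gamma_0+Cr^{2d}$ and, for every integer $m\ge1$,*

$$\|X\|_m\le CmJ\Big(\max_{0\le j\le J}\Gamma_j+r^{2d}\Big).$$

*Proof.* Fix $Q_1,\ldots,Q_{m-1}\in\mathcal D_J$, and put $\Pi=\prod_{i<m}X_{Q_i}\ge0$. For $Q\in\mathcal D_J$, let $Q^j$ be its ancestor in $\mathcal D_j$. Let $j(Q)$ be the smallest $j$ for which $(Q^j)^*$ meets none of the $Q_i$, with $j(Q)=J$ if there is no such $j$. Define

$$Y_Q=\int_Q\int_Q1\{|x-x'|\le r_{j(Q)}\}\,\Omega\{h(x)/r,h(x')/r\}\,dx\,dx'.$$

We claim that

$$E(\Pi X_Q)\le E(\Pi Y_Q)+Cr^{2d}\ell^{2d}E\Pi.\tag{15}$$

If $j(Q)=J$, the indicator equals one, and $X_Q\le Y_Q$.

Suppose that $j=j(Q)<J$. Let $Z$ be the vector of Lemma 2 for $Q^j$, and condition on all other random variables. Then $\Pi$ is fixed, because $Z$ affects $h$ only on $(Q^j)^*$. The pairs with $|x-x'|\le r_j$ contribute at most $Y_Q$ in absolute value to (14).

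For any other pair, let $z=z_{Q^j}(x)$, and let $b$ be a unit coordinate vector along which $x$ and $x'$ differ most. Take $w=(-b^Tz,b)$. Moving $Z$ in direction $w$ leaves $h(x)$ unchanged. It changes only the first coordinate of $h(x')/r$, at the absolute rate

$$\mu=\frac{c_0^2\,2^{-j(\beta-1)}|x-x'|}{Jr}>\frac{c_0^2}J.$$

Apply Lemma 2 with $\varphi=\{h_1(x)-h_1(x')\}/r$, and with $F$ equal to the remaining factors of the integrand in (14). The conditional mean of that integrand has modulus at most $Cr^{2d}$. This proves (15).

If $j(Q)=j\ge1$, then $(Q^{j-1})^*$ meets some $Q_i$, so all of $Q$ is within $5\cdot2^{-j}$ of the centre of $Q_i$. For $j=0$, one ball of radius five contains the whole domain. Hence $\sum_{Q:j(Q)=j}Y_Q\le m\Gamma_j$ for every realization. Summing (15) over $Q$ and then over $Q_1,\ldots,Q_{m-1}$ gives

$$EX^m\le\{m(J+1)\max_j\Gamma_j+Cr^{2d}\}\,EX^{m-1}.$$

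Induction gives the bound on $\|X\|_m$. When $m=1$, every $j(Q)$ is zero, which gives the bound on $EX$. ∎

**Lemma 4.** *We have $\|W\|_2^2\le Cr^d$ and, for every integer $m\ge1$,*

$$\|W\|_m^2\le Cm^2J^2\{r^d+\min(r^{\kappa_2},mr^{\kappa_1})\}.\tag{16}$$

*Proof.* It suffices to treat $m\ge2$. Let $s_Q$ and $s_a'$ be independent random signs.

*Step 1: symmetrization.* Condition on everything except the coefficients of $h$ at level $J$. Lemma 2, with $w=(1,0,\ldots,0)$ and $\varphi=h_1(x)/r$, shows that the conditional mean of $I_Q$ has modulus at most $Cr^{2d}\ell^d$. Among the level-$J$ coefficients, $I_Q$ depends only on those of $Q$ and its neighbours. Split $\mathcal D_J$ into classes according to the lattice index modulo five. Within a class, the $I_Q$ are conditionally independent. Symmetrize in each class, and restore the other classes by Jensen's inequality. This gives

$$\|W\|_m\le C\Big\|\sum_Qs_QI_Q\Big\|_m+Cr^{2d}.\tag{17}$$

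Next condition on $h$ and the $s_Q$. The variables $\sum_Qs_QI_{Qa}$ have mean zero, because $V(t)$ is uniform modulo one. Each depends only on the $V_{a'}$ with $|a'-a|\le2$, so they are independent within residue classes of $a$ modulo five. Symmetrize again, and apply the moment form of (10) to the real and imaginary parts of $\sum s_Qs_a'I_{Qa}$. With $\mathbf M=(I_{Qa})$, this gives

$$\|W\|_m\le Cm^{1/2}\big\|\|\mathbf M\|_F\big\|_m+Cm\big\|\|\mathbf M\|_{op}\big\|_m+Cr^{2d}.\tag{18}$$

*Step 2: the bound involving $\kappa_2$.* Each $\Gamma_j$ below is geometric in $j$, so its maximum occurs at $j=0$ or $j=J$.

For $\Omega=1$, take $\Gamma_j=C2^{-jd}r_j^d$. Its maximum is at most $C(r^d+r^{2d/\beta})$. Khintchine's inequality, (17) and Lemma 3 give $\|W\|_2^2\le Cr^d$ and

$$\|W\|_m^2\le Cm^2J(r^d+r^{2d/\beta}).\tag{19}$$

For $\mathcal A=\mathbb Z^k$, the factor $\Omega$ vanishes unless $|h(x)-h(x')|\le2r$. Applying (13) to $x'$, we may take $\Gamma_j=C2^{-jd}r_j^{d-k}r^k$. Lemma 3 gives

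$$\big\|\|\mathbf M\|_F^2\big\|_m\le CmJ(r^d+r^{\kappa_1}).\tag{20}$$

The absolute row sums of $\mathbf M$ are at most $\ell^d$. By (13), its absolute column sums are at most $Cr^k$. Thus $\|\mathbf M\|_{op}^2\le Cr^{k+d/\beta}$. Since $\kappa_1\ge k+d/\beta$, (18) and (20) yield

$$\|W\|_m^2\le Cm^2J(r^d+r^{k+d/\beta}).$$

The better of this bound and (19) is $Cm^2J(r^d+r^{\kappa_2})$. If $\beta\le2$, then $\kappa_2\ge d$ and (16) follows.

*Step 3: the bound involving $\kappa_1$.* Let $\beta>2$. Partition the columns $a$ into sets $\mathcal A$ according to the cube of the grid $\ell\mathbb Z^k$ that contains $ra$. Since $h$ is bounded, only a fixed collection of at most $C2^{Jk}$ sets can contain nonzero columns. Since $h$ is Lipschitz and $r\le\ell$, each row has nonzero entries in at most $C$ sets. The Cauchy–Schwarz inequality therefore gives

$$\|\mathbf M\|_{op}^2\le C\max_{\mathcal A}X^{\mathcal A},\qquad X^{\mathcal A}=\sum_Q\sum_{a\in\mathcal A}|I_{Qa}|^2.$$

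For one such set, $\Omega$ vanishes unless $|h(x)-h(x')|\le2r$ and $h(x)$ lies in a fixed cube of side $3\ell$. Applying (13) first to $x'$ and then to $x$, we may take

$$\Gamma_j=C\,2^{-j(d-k)}\ell^k\,r_j^{d-k}r^k.$$

Since $\beta>2$, this is largest at $j=J$, where it equals $C\ell^{2d-k}r^k=Cr^{\kappa_1}$. Also $\kappa_1\le2d$. Lemma 3 with moment $mJ$ now gives

$$\big\|\|\mathbf M\|_{op}^2\big\|_m\le C(C2^{Jk})^{1/(mJ)}\max_{\mathcal A}\|X^{\mathcal A}\|_{mJ}\le CmJ^2r^{\kappa_1}.$$

With (18) and (20), this gives $\|W\|_m^2\le Cm^2J^2(r^d+mr^{\kappa_1})$. Together with Step 2, it proves (16). ∎

### 3. *Completion of the proof*

By Mehler's formula, the likelihood ratio of one observation given $g$, relative to $P_0$, is $1+\phi_g(x,y)$, where

$$\phi_g(x,y)=\sum_{j\ge1}\frac{\delta^{j/2}}{j!}He_j\{u(x)\}He_j(y).$$

Hence $dP_1/dP_0=\sum_SL_S$, where $S$ ranges over subsets of $\{1,\ldots,n\}$ and $L_S=E_g\prod_{i\in S}\phi_g(x_i,y_i)$.

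Under $P_0$, $L_S$ integrates to zero in each $y_i$ with $i\in S$, so the $L_S$ are orthogonal. For the same reason, $E_0(TL_S)$ is unchanged when $T$ is replaced by its iterated difference under independent resampling of these responses. If $T$ has order at most $m$ and $\#S>m$, that difference vanishes. The Cauchy–Schwarz inequality gives

$$(E_1T-E_0T)^2\le var_0(T)\sum_{l=1}^m\binom nlE\Lambda^l,\tag{21}$$

where, for an independent copy $u'$ of $u$,

$$\Lambda=\sum_{j\ge1}\frac{\delta^j}{j!}\int He_j\{u(x)\}He_j\{u'(x)\}\,dx.$$

Cramér's inequality states that $|He_j(t)|\le C(j!)^{1/2}e^{t^2/4}$. Since $\Phi$ is bounded, the terms with $j>q$ sum to at most $C\delta^{q+1}\le C\delta r^{d/2}$ in absolute value.

For $j\le q$, the smooth periodic function $He_j\circ\Phi$ has an absolutely convergent Fourier series, and by Lemma 1 it has no constant term. Condition on $u'$, take $v$ proportional to $He_j(u')$, and apply Lemma 4 to each frequency $p$. Minkowski's inequality gives, for $1\le l\le m$,

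$$\|\Lambda\|_l\le\frac{Cl\rho}n,\qquad\rho=n\delta J\{r^d+\min(r^{\kappa_2},mr^{\kappa_1})\}^{1/2}.$$

Since $\binom nl\le(3n/l)^l$, the sum in (21) is at most $\sum_{l\ge1}(C\rho)^l$.

(a) Take $m=\lfloor n^\tau\rfloor$, and choose $J$ so that $r^{2\alpha}\asymp n^{-\theta(\tau)}$. By (6), $n^2r^{4\alpha+d}\le C$, and at least one of $n^2r^{4\alpha+\kappa_2}$ and $n^{2+\tau}r^{4\alpha+\kappa_1}$ is at most $C$. Thus $\rho\le CJM^{-2\alpha}\to0$, which proves (8). Moreover $\delta\asymp n^{-(1+\zeta)\theta(\tau)}$. Taking $\zeta=\eta/2$ gives $\delta\ge n^{-\theta(\tau)-\eta}$ for large $n$.

(b) Suppose that $T$ has finite maximum root mean squared error $R$. Then $|E_0T-1|\le R$, $|E_1T-(1-\delta)|\le R$ and $var_0(T)\le R^2$. By (8), $\delta\le3R$ for large $n$.

(c) For $m=2$, use the bound $\|W\|_2^2\le Cr^d$. The same argument then applies with $\rho=n\delta r^{d/2}$ and $r^{2\alpha}\asymp n^{-\theta_E}$. ∎
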